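# Competitive Tie-Breaking in Multiwinner Temporal Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of size $k$ is repeatedly elected from $m$ candidates while the voters' approval ballots change. The voting rule is fixed, so turnover can only be limited by breaking ties well. We ask how much more turnover the best deterministic online tie-breaking policy incurs than the best sequence of winners in hindsight. For Approval Voting, this competitive ratio is exactly $\max\{k,m-k\}$. For every Thiele rule and fixed $k$, we determine its order of growth in $m$, both when ballots change arbitrarily and when one approval changes per stage. In the latter regime, the ratio is at most $km$ for Proportional Approval Voting (PAV), exactly $\binom mk-1$ for Chamberlin–Courant, and at least $\binom{m-1}{k}-1$ for every greedy Thiele rule whose first $k$ weights are not all equal. If a fixed number $r$ of approvals may change per stage, the ratio for PAV is $\Theta(km^r)$, provided that $k$ and $m/k$ are large enough in terms of $r$.

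## 1 Introduction

The members of a housing cooperative keep standing ballots for its board. They may revise these ballots at any time, and the ballots are counted every month under a rule laid down in the statutes. Each new board member has to be trained, so when several boards are tied, the secretary prefers one that resembles the sitting board. After a few years, she notices that one seat has passed back and forth between two people dozens of times, although a rather different board was among the winners all along. One large change at the start would have saved many small ones. Could she have done nearly as well without knowing the future?

Zech, Boehmer, Elkind, and Teh [13] formalized a single step of her task as *Resilient Committee Elections* (RCE): given a winning committee and a modified election, is there a new winner close to the old one? They showed that RCE is easy for Approval Voting (AV) and hard for all other Thiele rules and their greedy variants, even if the two elections differ in one approval.

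We ask a different question about the same objects: *over many stages, which rules allow ties to be broken online with little more turnover than is necessary in hindsight?* We measure this by the competitive ratio, and take as a parameter the *drift* $r$, i.e., the number of approvals that may change per stage. The answer separates rules that the complexity dichotomy treats alike.

**Our Contributions.** We consider deterministic policies and do not restrict the number of voters. A Thiele rule is *flat* if its first $k$ weights are equal, in which case both it and its greedy variant coincide with AV. For a non-flat Thiele rule and $m\ge k+3$, solving RCE optimally at every stage has no finite competitive ratio (Section 3). The optimal ratios are as follows, where the last two rows are for fixed $k$ and $m\to\infty$.

| Rule | One approval per stage | Unrestricted drift |
|---|---|---|
| AV | $\max\{k,m-k\}$ | $\max\{k,m-k\}$ |
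| PAV | between $m-k$ and $km$ | $\binom mk-1$ |
| Chamberlin–Courant (CCAV) | $\binom mk-1$ | $\binom mk-1$ |
| Non-flat Thiele rule | $\Theta(m^p)$ | $\Theta(m^d)$ |
| Non-flat greedy Thiele rule | $\Theta(m^k)$ | $\Theta(m^k)$ |

Here $p$ is the length of the longest run of equal values among the first $k$ weights, with a run of zeros counting one extra. The exponent $d$ is the polynomial degree of the scoring function on $\{0,\dots,k\}$. We treat Thiele rules in Section 4 and their greedy variants in Section 5.

In particular, the usual computational shortcut for PAV is very costly here. With $m=2k+1$ and one changed approval per stage, PAV has ratio $O(k^2)$, whereas Greedy-PAV has ratio at least $\binom{2k}{k}-1$. The latter holds even with $O(m^2)$ voters who approve at most two candidates each.

In Section 6, we show that each additional approval per stage costs PAV a factor of order $m$. For fixed $r$, its ratio is $\Theta(km^r)$ once $k$ and $m/k$ are large enough in terms of $r$.

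Our policy for AV runs in polynomial time. The other policies enumerate committees, and the lower bounds hold regardless of running time.

**Related Work.** The closest work is that of Zech et al. [13], whose rules and distances we adopt. Bredereck et al. [3] consider many stages, but with all ballots known in advance. Faliszewski et al. [6] show that one approval can overturn the entire committee under PAV, CCAV, and their greedy variants. Such a change may be unavoidable, whereas we compare against the turnover that is unavoidable. Janeczko and Faliszewski [9] study the complexity of detecting ties and find them to be frequent in experiments. Kehne et al. [10] and Dong and Peters [5] bound the absolute number of replacements needed to maintain proportionality, rather than to follow a prescribed rule.

In online optimization, Gupta et al. [8] maintain matroid bases under changing costs, and Buchbinder et al. [4] maintain approximate maximizers of submodular functions with competitive recourse. Both observe a deterministic lower bound linear in $m$ for $k=1$. We are not aware of an earlier competitive analysis for the exact winners of Thiele rules or their greedy variants.

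Several of our tools are borrowed. The averaging argument in Lemma 3.2 is due to Manasse et al. [11]. Lemma 3.4 adapts the polynomial method that Bansal et al. [1] introduced for the generalized $k$-server problem. Our policy for AV extends first-in-first-out paging [12] to requests that can also force an item out. Section 5 uses a candidate who is elected only after particular prefixes, as do the reductions in [9, 13]. The two-level adversary in Section 6 is inspired by lower bounds for layered graph traversal [7].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$.

**Elections.** Fix a set $C$ of $m$ candidates and an integer $k$ with $1\le k<m$. A *committee* is a $k$-subset of $C$. An *election* assigns a non-empty ballot $v\subseteq C$ to each of finitely many voters. A *rule* $\mathcal R$ maps each election $E$ to a non-empty family $\mathcal R(E)$ of winning committees.

**Rules.** Let $\lambda:\mathbb N^+\to\mathbb Q\cap[0,1]$ be non-increasing with $\lambda(1)=1$, and put $w(i)=\sum_{j=1}^i\lambda(j)$. The *Thiele rule* $\mathcal R_\lambda$ returns the committees $S$ that maximize
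$$\mathrm{score}^E(S)=\sum_{v}w(|S\cap v|),$$
where the sum runs over the voters' ballots. AV has $\lambda\equiv1$, PAV has $\lambda(j)=1/j$, and CCAV has $\lambda(j)=0$ for $j\ge2$.

The rule Greedy-$\mathcal R_\lambda$ starts from the empty set and, $k$ times, adds a candidate whose marginal contribution to the score is largest. It returns every committee that arises from some way of breaking the ties.

We associate two numbers with $\lambda$ and $k$.

- The *degree* $d\in[k]$ is the least degree of a polynomial that agrees with $w$ on $\{0,\dots,k\}$. Thus $\lambda$ is flat if and only if $d=1$.
- A *plateau* is a maximal interval of $[k]$ on which $\lambda$ is constant. Its *width* is its cardinality, plus one if $\lambda$ is zero on it. We write $p\in[k]$ for the largest width.

PAV has $p=1$ and CCAV has $p=k$. Both have $d=k$. Indeed, up to sign, the $k$-th finite difference of $w$ at $0$ is $\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\lambda(j+1)$. This equals $\int_0^1(1-t)^{k-1}dt=1/k$ for PAV and $1$ for CCAV.

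**Distances.** For committees, let $\mathrm{dist}(S,S')=k-|S\cap S'|$. An *operation* adds one candidate to one ballot or removes one candidate from one ballot. For elections with the same voters, $\mathrm{Dist}(E,E')$ is the least number of operations that turn $E$ into $E'$.

**Online Problem.** For $r\in\mathbb N^+\cup\{\infty\}$, a finite sequence of elections $E_1,E_2,\dots$ with the same voters has *drift* $r$ if $\mathrm{Dist}(E_{t-1},E_t)\le r$ for all $t\ge2$. A *schedule* is a sequence of committees $S_t\in\mathcal R(E_t)$, and its *cost* is $\sum_{t\ge2}\mathrm{dist}(S_{t-1},S_t)$. Let OPT be the least cost of a schedule. A *policy* chooses $S_t$ deterministically from $E_1,\dots,E_t$.

> A policy is *$\rho$-competitive for drift $r$* if there is a constant $\beta$ such that its cost is at most $\rho\cdot\mathrm{OPT}+\beta$ on every sequence of drift $r$. We write $\rho_r(\mathcal R)$ for the infimum of all $\rho$ for which such a policy exists.

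Both $\beta$ and $\rho_r(\mathcal R)$ may depend on $m$ and $k$. Clearly, $\rho_r(\mathcal R)$ is non-decreasing in $r$.

**Polynomials.** Let $x_c(S)$ be $1$ if $c\in S$ and $0$ otherwise, and let $x_T=\prod_{c\in T}x_c$. A function on committees has *degree at most $q$* if it agrees with a polynomial of degree at most $q$ in the $x_c$. For $q\le k$, these functions are spanned by the $\binom mq$ monomials $x_T$ with $|T|=q$. This follows from $x_c^2=x_c$ and
$$\binom{k-|I|}{q-|I|}\,x_I=\sum_{T\supseteq I,\ |T|=q}x_T\qquad(|I|\le q).$$
Every function on committees has degree at most $k$.

Adding $c$ to a ballot $v\not\ni c$ changes the score of $S$ by
$$x_c(S)\cdot\lambda(|S\cap v|+1).\tag{1}$$
Removing $c$ from the ballot $v\cup\{c\}$ changes it by the negative of (1).

## 3 General Bounds

We begin with an upper bound that holds for every rule.

**Proposition 3.1.** *Every rule $\mathcal R$ satisfies $\rho_\infty(\mathcal R)\le\binom mk-1$.*

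*Proof.* On every metric space with $N\ge2$ points, the server problem with $N-1$ servers has a deterministic $(N-1)$-competitive algorithm, which serves a request at the uncovered point by moving one server there [11]. Run it on the space of committees. At stage $t$, keep requesting the uncovered committee until the uncovered committee wins in $E_t$, and then output it.

Any schedule yields an offline server solution that leaves $S_t$ uncovered during stage $t$, at an extra cost of at most $k$ for the initial position. Every request costs the online algorithm at least $1$, so each stage ends after finitely many requests. Our cost is at most the distance traveled by the servers, which gives the bound. ∎

For lower bounds, we repeatedly remove the policy's committee from a large tie. Call a family $\mathcal F$ of at least two committees *$r$-vetoable* if there is an election $E^\circ$ with $\mathcal R(E^\circ)=\mathcal F$ and the following property. For each $T\in\mathcal F$, some sequence of drift $r$ starts at $E^\circ$, keeps all members of $\mathcal F\setminus\{T\}$ winning throughout, and ends in an election where $T$ loses.

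**Lemma 3.2.** *If $\mathcal F$ is $r$-vetoable, then $\rho_r(\mathcal R)\ge|\mathcal F|-1$.*

*Proof.* Start at $E^\circ$. In round $i$, let $T_i$ be the policy's current committee. Play the sequence for $T_i$, and then play it backwards to $E^\circ$. The policy pays at least $\max\{1,\mathrm{dist}(T_i,T_{i+1})\}$ in this round.

Consider $|\mathcal F|-1$ schedules that occupy the distinct members of $\mathcal F\setminus\{T_i\}$ during round $i$. If $T_{i+1}\ne T_i$, the schedule at $T_{i+1}$ moves to $T_i$ on the return to $E^\circ$. Together, these schedules pay no more than the policy. Hence the policy pays at least $(|\mathcal F|-1)\cdot\mathrm{OPT}$, and its cost grows without bound. ∎

The next lemma creates the ties that we need.

**Lemma 3.3.** *Let $\lambda$ have degree $d$, let $K\in\mathbb N^+$, and let $\mathcal G$ be the family of committees that maximize a rational polynomial $f$ of degree at most $d$. There is an election $E^*$ such that:*

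1. *every non-empty ballot is cast by at least $K$ voters; and*
2. *whenever $\mathrm{Dist}(E^*,E)\le K$, the winners of $\mathcal R_\lambda$ in $E$ are the members of $\mathcal G$ that maximize $\mathrm{score}^E-\mathrm{score}^{E^*}$ over $\mathcal G$.*

*Proof.* The finite difference $\theta=\sum_{j=0}^d(-1)^{d-j}\binom djw(j)$ is non-zero by the definition of $d$. For every $d$-set $T$ and every committee $S$,
$$\sum_{J\subseteq T}(-1)^{d-|J|}\,w(|S\cap J|)=\theta\cdot x_T(S).\tag{2}$$
Indeed, the sum is $\theta$ if $T\subseteq S$. If $c\in T\setminus S$, then the terms cancel in pairs $J$, $J\cup\{c\}$.

Consequently, $f(S)=\sum_{v\neq\emptyset}y_v\,w(|S\cap v|)$ for some rationals $y_v$. Scale $f$ by a positive integer so that all $y_v$ are integers and the members of $\mathcal G$ lead all other committees by more than $K$. By symmetry, adding the same number to every $y_v$ changes $f$ by a constant, so we may assume $y_v\ge K$ for all $v$.

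Let $E^*$ have $y_v$ voters with ballot $v$. By (1), an operation changes the difference between two scores by at most $1$. Thus, after at most $K$ operations, all winners still belong to $\mathcal G$. ∎

Our upper bounds for non-flat Thiele rules all use one policy, which works in *phases*. It maintains the family $\mathcal W$ of committees that have won at every stage of the current phase. It keeps its committee as long as that committee lies in $\mathcal W$, and otherwise moves to any member of $\mathcal W$. If $\mathcal W$ becomes empty at stage $t$, a new phase begins at that stage with $\mathcal W=\mathcal R_\lambda(E_t)$.

**Lemma 3.4.** *Let $q\in[k]$. Suppose that the following holds for every function $g=\mathrm{score}^{E'}-\mathrm{score}^E$ with $\mathrm{Dist}(E,E')\le r$ and every real $\gamma$: the family $\{S:g(S)=\gamma\}$ is the common zero set of some functions of degree at most $q$. Then $\rho_r(\mathcal R_\lambda)\le k\binom mq$.*

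*Proof.* Let $T_1,\dots,T_h$ be the committees that the policy holds successively in one phase. Fix $i<h$, let $t$ be the stage at which $T_i$ is abandoned, and let $g=\mathrm{score}^{E_t}-\mathrm{score}^{E_{t-1}}$.

All of $T_i,\dots,T_h$ win in $E_{t-1}$. In $E_t$, the committees $T_{i+1},\dots,T_h$ win and $T_i$ loses. Hence $g$ takes a common value on $T_{i+1},\dots,T_h$ and a smaller value on $T_i$. By assumption, some function $f_i$ of degree at most $q$ vanishes on $T_{i+1},\dots,T_h$ but not on $T_i$.

Put $f_h=1$. The matrix $(f_i(T_j))$ is triangular with non-zero diagonal, so $f_1,\dots,f_h$ are linearly independent. Thus $h\le\binom mq$, and the policy pays at most $k\binom mq$ per phase, including the move to $T_1$.

No committee wins throughout a phase and also at the first stage of the next. Hence OPT is at least the number of phases minus one. ∎

This policy sometimes makes a large change when a small one would suffice. That is necessary.

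**Proposition 3.5.** *Let $\lambda$ be non-flat and $m\ge k+3$. A policy for $\mathcal R_\lambda$ that always picks a winner closest to its previous committee is not $\rho$-competitive for any $\rho$, even for drift $1$.*

*Proof.* Take a $(k-2)$-set $P$ and five further candidates $a,b,b',e,e'$. Since $d\ge2$, Lemma 3.3 applies with $K=1$ and
$$f=4\sum_{c\in P}x_c+x_ax_b+x_ax_{b'}+x_ex_{e'}.$$
The winners in $E^*$ are $S_b=P\cup\{a,b\}$, $S_{b'}=P\cup\{a,b'\}$, and $S_e=P\cup\{e,e'\}$. Removing $b$ from a ballot $\{b,b'\}$ makes only $S_b$ lose, and symmetrically for $b'$. Removing $e$ from a ballot $\{a,e\}$ makes only $S_e$ lose.

Start in the election where $S_e$ loses, and then move to $E^*$. From then on, alternate between making the policy's committee lose and returning to $E^*$. The policy oscillates between $S_b$ and $S_{b'}$ forever, whereas moving to $S_e$ once costs $2$. ∎

## 4 A Classification for Thiele Rules

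We first settle AV, and then treat the remaining rules for drift $1$ and for unrestricted drift. For a set $P$ of $k-q$ candidates, let $\mathcal F(P)$ be the family of committees that contain $P$. It has $\binom{m-k+q}{q}$ members. They are the maximizers of $\sum_{c\in P}x_c$, so Lemma 3.3 applies to $\mathcal F(P)$ for every $\lambda$.

### 4.1 The Exact Ratio for Approval Voting

**Theorem 4.1.** *For every $r$, we have $\rho_r(\mathrm{AV})=\max\{k,m-k\}$. This ratio is attained by a polynomial-time policy.*

*Proof.* For the lower bound, we apply Lemma 3.3 with $K=1$ to two families.

- If $|P|=k-1$, then $\mathcal F(P)$ is $1$-vetoable: removing $c\notin P$ from a two-candidate ballot makes only $P\cup\{c\}$ lose.
- If $|Q|=k+1$, then the $k$-subsets of $Q$ maximize $\sum_{c\in Q}x_c$. They form a $1$-vetoable family: adding an approval for $c\in Q$ makes only $Q\setminus\{c\}$ lose.

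Lemma 3.2 gives the bounds $m-k$ and $k$.

For the upper bound, let $L=\max\{k,m-k\}$. Call a candidate *required* if her approval score is above the $k$-th highest score, and *forbidden* if it is below. A committee wins if and only if it contains all required and no forbidden candidates.

The policy keeps its committee $S$ in one queue and $C\setminus S$ in another, initialized arbitrarily. The *rank* of a candidate is her position in her queue, with rank $1$ at the front. While some candidate $c$ is required but outside $S$, or forbidden but inside $S$, the policy performs a *swap*. It moves $c$ to the back of the other queue, and moves the front candidate $e$ of that queue to the front of the queue that $c$ left.

Let $O$ be the current committee of an optimal schedule. Let $I_j$ and $J_j$ be the numbers of candidates of rank at least $j$ in $S\setminus O$ and in $O\setminus S$, respectively. Define
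$$\Phi=\sum_{j=1}^{L}\max\{I_j,J_j\}.$$
Then $0\le\Phi\le kL$, and replacing one member of $O$ raises $\Phi$ by at most $L$. At each stage, we let $O$ move first. We claim that every swap then lowers $\Phi$ by at least $1$.

The policy and $\Phi$ are symmetric under complementing $S$ and $O$, so we may assume that $c$ is required. Then $c\in O\setminus S$. Put $h=I_1=J_1\ge1$, and use primes for values after the swap.

We have $I'_j=I_{j+1}\le I_j$ for all $j$. We also have $J'_j\le J_j$ for all $j$. For $j=1$, this follows from $J_1'=I_1'$. If $j\ge2$ is at most the old rank of $c$, the count loses $c$ and gains at most the candidate of old rank $j-1$. For larger $j$, it does not change. So no term of $\Phi$ increases.

If $e\notin O$, the first term drops to $h-1$. If $e\in O$, then $I_2=h$ and $J'_2=h-1$. In this case, take the largest $j$ with $\max\{I_j,J_j\}=h$. Then $j\ge2$, and we have $I'_j=I_{j+1}<h$ and $J'_j\le J'_2<h$. Thus the $j$-th term drops, which proves the claim.

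Hence there are at most $kL$ swaps per stage, and at most $L\cdot\mathrm{OPT}+kL$ swaps in total. ∎

### 4.2 One Approval per Stage

**Theorem 4.2.** *For every non-flat $\lambda$ with largest plateau width $p$,*
$$\binom{m-k+p}{p}-1\ \le\ \rho_1(\mathcal R_\lambda)\ \le\ k\binom mp .$$

*Proof.* For the upper bound, we verify the condition of Lemma 3.4. It is trivial if $E=E'$. Otherwise, by (1) and up to sign, $g=x_c\lambda(L)$, where $L=1+\sum_{a\in v}x_a$ and $c\notin v$. Note that $L\in[k]$ whenever $x_c=1$. Given $\gamma$, let
$$\Pi=\prod_{j\in[k]:\ \lambda(j)=\gamma}(L-j).$$
If $\gamma\ne0$, then $g=\gamma$ exactly where $1-x_c$ and $\Pi$ both vanish. If $\gamma=0$, then $g=\gamma$ exactly where $x_c\Pi$ vanishes. In each case, the functions used have degree at most $p$.

For the lower bound, let $\{a+1,\dots,b\}$ be a plateau of width $p$, and let $y$ be the value of $\lambda$ on it. Take a set $P$ of $k-p$ candidates, put $D=C\setminus P$, and apply Lemma 3.3 to $\mathcal F(P)$ with $K=1$. The members of $\mathcal F(P)$ are the sets $P\cup X$, where $X$ is a $p$-subset of $D$.

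Fix a $p$-subset $T$ of $D$. By Lemma 3.2, it suffices to find an operation that changes the scores of all $P\cup X$ with $X\neq T$ by the same amount, and that of $P\cup T$ by a smaller amount. The ballots below are non-empty because $T$ and $D\setminus T$ are.

*Case 1: $b<k$.* Then $y>\lambda(b+1)\ge0$, so $p=b-a$ and $|P|\ge a+1$. Choose $c\in P$ and an $a$-subset $P'$ of $P\setminus\{c\}$. Add $c$ to a ballot $P'\cup T$. The score of $P\cup X$ changes by $\lambda(a+|X\cap T|+1)$. This is $y$ for $X\ne T$, and $\lambda(b+1)<y$ for $X=T$.

In the remaining cases $b=k$. As $\lambda$ is non-flat, we then have $a\ge1$ and $\lambda(a)>y$.

*Case 2: $b=k$ and $y>0$.* Then $|P|=a$. Choose $c\in P$ and remove her from a ballot $P\cup(D\setminus T)$. The score of $P\cup X$ changes by $-\lambda(a+|X\setminus T|)$. This is $-y$ for $X\ne T$, and $-\lambda(a)<-y$ for $X=T$.

*Case 3: $b=k$ and $y=0$.* Then $|P|=a-1$. Choose $c\in T$ and remove her from a ballot $P\cup(D\setminus T)\cup\{c\}$. The score of $P\cup X$ changes by $-x_c\lambda(a+|X\setminus T|)$. This is $0$ for $X\neq T$, and $-\lambda(a)<0$ for $X=T$. ∎

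### 4.3 Unrestricted Drift

**Theorem 4.3.** *For every $\lambda$ of degree $d$,*
$$\binom{m-k+d}{d}-1\ \le\ \rho_\infty(\mathcal R_\lambda)\ \le\ k\binom md .$$

*Proof.* Every score function has degree at most $d$. Hence so does $g-\gamma$ in Lemma 3.4, which gives the upper bound.

For the lower bound, take a set $P$ of $k-d$ candidates and apply Lemma 3.3 to $\mathcal F(P)$ with $K=2^dm$. Fix a $d$-subset $T$ of $C\setminus P$. By (2), there are signs $\sigma_J\in\{-1,1\}$ with
$$\sum_{\emptyset\ne J\subseteq T}\sigma_J\,w(|S\cap J|)=-|\theta|\,x_T(S).$$
For each $J$, using distinct voters, turn a ballot $C$ into $J$ if $\sigma_J=1$, and a ballot $J$ into $C$ if $\sigma_J=-1$. This takes at most $K$ operations.

The ballot $C$ gives all committees the same score, so the scores change by $-|\theta|x_T$ plus a constant. Thus $P\cup T$ loses and the rest of $\mathcal F(P)$ wins. Lemma 3.2 completes the proof. ∎

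Together with Proposition 3.1, and Theorem 4.1 for $k=1$, these results give the following.

**Corollary 4.4.** *For all $k<m$ and all $r$,*
$$\rho_r(\mathrm{CCAV})=\rho_\infty(\mathrm{PAV})=\binom mk-1\qquad\text{and}\qquad m-k\le\rho_1(\mathrm{PAV})\le km .$$

For CCAV, one voter is enough for the lower bound. She starts with the ballot $C$ and vetoes a committee by dropping its members one at a time.

## 5 A Dichotomy for Greedy Thiele Rules

For greedy rules, neither $p$ nor $d$ matters. Approvals for a candidate who has not been selected leave all other marginal contributions unchanged. An adversary can therefore prepare an elaborate change one approval at a time, without disturbing the existing ties.

**Theorem 5.1.** *Let $\lambda$ be non-flat, and let $s<k$ be the largest index with $\lambda(s)=1$. For every $r$,*
$$\binom{m-1}{k}-1\ \le\ \rho_r(\text{Greedy-}\mathcal R_\lambda)\ \le\ \binom mk-1 .$$
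*The lower bound holds even for drift $1$, ballots of size at most $s+1$, and $O(m^{s+1})$ voters, where the constant depends only on $\lambda$.*

*Proof.* The upper bound is Proposition 3.1. The lower bound is trivial for $m=k+1$, so let $m\ge k+2$. Fix $z\in C$ and put $D=C\setminus\{z\}$. We show that the $k$-subsets of $D$ form a $1$-vetoable family.

Let $\eta=1-\lambda(s+1)>0$, and choose an integer $K$ such that $K\eta$ is an integer and $K\eta\ge2$. Put $N=\binom{m-1}{s}-\binom ks\ge1$. The election $E^\circ$ has four voter groups.

1. For each $(s+1)$-subset of $D$, there are $K$ voters with that ballot.
2. For each $s$-subset of $D$, there are $K$ voters with that ballot.
3. For each $a\in D$, there are $KN$ voters with ballot $\{a\}$.
4. There are $Z$ voters with ballot $\{z\}$, where $Z$ is specified below.

Suppose that the rule has selected a set $A\subseteq D$ of size $i\le k-1$. Then every candidate in $D\setminus A$ has the same marginal contribution
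$$\mu_i=\mu_0-K\eta\binom is,$$
where $\mu_0$ is the common approval score of the candidates in $D$. These numbers are integers, and group 3 ensures that $\mu_{k-1}\ge KN$. Since $1\le s\le k-1$, we also have
$$\mu_i\ge\mu_{k-1}+2\qquad\text{for all } i\le k-2.\tag{3}$$

Set $Z=\mu_{k-1}+1-KN$. Then $1\le Z<\mu_{k-1}$, so $z$ is never selected in $E^\circ$, and the winners are exactly the $k$-subsets of $D$. The total number of voters is $O(m^{s+1})$.

Fix a $k$-subset $T$ of $D$. One voter at a time, add $z$ to each of the $KN$ ballots in group 2 that are not contained in $T$. This does not affect the values $\mu_i$. In the final election, the marginal contribution of $z$ with respect to $A\subseteq D$ is
$$\mu_{k-1}+1-K\eta\cdot\bigl|\{B\subseteq A:\ |B|=s,\ B\not\subseteq T\}\bigr|.\tag{4}$$
In all earlier elections of the sequence, it is at most (4).

*The committee $T$ loses in the final election.* A run that produces $T$ must first select a $(k-1)$-subset $A$ of $T$. At that point (4) equals $\mu_{k-1}+1$, so the last seat goes to $z$.

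*Every other $k$-subset $S$ of $D$ wins throughout.* Select the members of $S$ in any order that starts with a candidate from $S\setminus T$. By (3) and (4), the first $k-1$ choices are valid. The resulting set $A$ has at least $s$ members, one of whom lies outside $T$. Hence (4) is at most $\mu_{k-1}+1-K\eta<\mu_{k-1}$, and the last choice is valid as well.

Lemma 3.2 now gives the lower bound. ∎

For Greedy-PAV and Greedy-CCAV with $k\ge2$, we have $s=1$, so ballots of size at most two suffice.

## 6 Drift as a Parameter for PAV

By Corollary 4.4, the ratio for PAV rises from at most $km$ to $\binom mk-1$ as the drift increases. We now determine how fast it rises for large committees. The result also shows that the factor $k$ in Lemma 3.4 is needed.

**Theorem 6.1.** *For all $r\le k<m$, we have $\rho_r(\mathrm{PAV})\le k\binom mr$. Conversely, for every $r\in\mathbb N^+$ there are constants $k_r,\alpha_r,\varepsilon_r>0$ such that*
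$$\rho_r(\mathrm{PAV})\ge\varepsilon_r\,k\,m^r\qquad\text{whenever } k\ge k_r\text{ and } m\ge\alpha_rk .$$

The lower bound combines two ideas. First, a partial fraction identity lets $r$ operations single out one of about $m^r$ tied committees. Second, these committees are far apart, and each comes with $k$ nearby *shelters*. The policy must either travel far or guess which shelter will stay available.

*Proof.* For the upper bound, let $\mathrm{Dist}(E,E')\le r$. By (1), the score difference $g$ is a sum of at most $r$ terms $\pm x_{c_j}/L_j$, where each $L_j$ is positive and has degree at most $1$. The function $(g-\gamma)\prod_jL_j$ has degree at most $r$ and vanishes exactly where $g=\gamma$. So Lemma 3.4 applies.

We now prove the lower bound.

*The identity.* Consider the partial fraction expansion
$$\varphi(a)=\frac{a(a-1)\cdots(a-r+1)}{(a+1)(a+2)\cdots(a+r)}=1+\sum_{j=1}^r\frac{\beta_j}{a+j}.\tag{5}$$
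Computing residues gives $|\beta_j|=r\binom{r+j-1}{r}\binom{r-1}{j-1}$, which is a positive integer. Let $M$ be the least common multiple of the $|\beta_j|$, and put $n_j=M/|\beta_j|$. Note that $\varphi(0)=\dots=\varphi(r-1)=0<\varphi(r)$.

Set $\alpha_r=48M$. Choose $k_r\ge4rM$ such that $4^{k/4-r}\ge(8k)^r$ for all $k\ge k_r$. Given $k\ge k_r$ and $m\ge\alpha_rk$, put
$$h=k-2rM\ge\frac k2,\qquad b=\Bigl\lfloor\frac m{3M}\Bigr\rfloor>r,\qquad Q=\Bigl\lfloor\frac m{3k}\Bigr\rfloor\ge16 .$$

*The committees.* We use the following disjoint sets of candidates:

- a set $P$ of size $rM$, with a distinguished member $c$;
- sets $D_1,\dots,D_b$ of size $M$;
- sets $U_1,\dots,U_k$ of size $M$, with distinguished members $u_\ell\in U_\ell$;
- a set $A$ identified with $[h]\times[Q]$.

There are enough candidates, since each of $(r+k)M$, $bM$, and $hQ$ is at most $m/3$.

Greedily choose words in $[Q]^h$ with pairwise Hamming distance greater than $h/2$, as in the Gilbert–Varshamov bound. Each chosen word excludes at most $2^hQ^{h/2}$ words. Since $b\le2kQ$, the number of words obtained is at least
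$$(Q/4)^{h/2}\ \ge\ 4^{k/4-r}(Q/4)^r\ \ge\ (2kQ)^r\ \ge\ \binom br .$$
Assign distinct words to the $r$-subsets $X$ of $[b]$, and let $B_X\subseteq A$ be the graph of the word assigned to $X$. Define the committee
$$H_X=P\cup B_X\cup\bigcup_{i\in X}D_i .$$
For $X\ne Y$, we have $\mathrm{dist}(H_X,H_Y)>h/2\ge k/4$. For $\ell\in[k]$, the *shelter* $H_{X,\ell}$ is obtained from $H_X$ by replacing $D_{\min X}$ with $U_\ell$. It is at distance $M$ from $H_X$.

Let $\mathcal G$ consist of all $H_X$ and all shelters. PAV has degree $k$, so Lemma 3.3 applies to the indicator function of $\mathcal G$. Let $E^*$ be the resulting election for $K=2k+r$. Every election below differs from $E^*$ by at most $K$ operations, performed on distinct voters. It therefore suffices to track score changes on $\mathcal G$.

*The operations.* For every $\ell\in[k]$, remove $u_\ell$ from a ballot $\{u_\ell,u_{\ell+1}\}$, with indices modulo $k$. Call the result $E^\circ$. Every shelter has lost exactly one point, and the winners in $E^\circ$ are the committees $H_X$. For a fixed $X$, we use two further modifications.

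To *open* $H_{X,\ell}$, add $u_\ell$ to a ballot $A\setminus B_X$. By (1), this gives one point to $H_{X,\ell}$, at most half a point to each $H_{Y,\ell}$ with $Y\neq X$, and nothing to the other members of $\mathcal G$. To *close* the shelter, undo this operation.

To *block* $H_X$, perform one operation for each $j\in[r]$. Let $v_j$ consist of $n_j$ candidates from each $D_i$ with $i\in X$, together with $jn_j-1$ candidates from $P\setminus\{c\}$. If $\beta_j<0$, add $c$ to a ballot $v_j$. If $\beta_j>0$, remove $c$ from a ballot $v_j\cup\{c\}$.

Suppose that $S\in\mathcal G$ contains exactly $a$ of the sets $D_i$ with $i\in X$. Then $c\in S$ and $|S\cap v_j|+1=n_j(a+j)$. By (1) and (5), blocking changes the score of $S$ by
$$-\sum_{j=1}^r\frac{\operatorname{sgn}\beta_j}{n_j(a+j)}=\frac{1-\varphi(a)}{M}.$$
The only member of $\mathcal G$ with $a=r$ is $H_X$. So all other members gain exactly $1/M$, and $H_X$ gains less.

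Thus, if we start from $E^\circ$ and modify it only for this $X$, the winners are all $H_Y$ with $Y\ne X$, the open shelters, and $H_X$ unless it is blocked.

*The sequence.* Each round starts in $E^\circ$. If the policy holds $H_X$, the round proceeds as follows.

1. Open the $k$ shelters of $H_X$, one per stage.
2. Block $H_X$ in a single stage.
3. Close $k-1$ shelters, one per stage. If the policy holds a shelter, close that one. Otherwise, close any open shelter.
4. Unblock $H_X$ in a single stage.
5. Close the last shelter, which restores $E^\circ$.

The resulting sequence has drift $r$. If the policy holds some $H_Y$ with $Y\neq X$ during the round, it pays at least $k/4$. Otherwise, it moves in step 2 and at every stage of step 3, and pays at least $k$. After $n$ rounds, it has therefore paid at least $nk/4$.

For each $Y$, consider the schedule that stays at $H_Y$, except in steps 2 and 3 of the rounds with $X=Y$. It spends these steps at the shelter that is closed last. In each round, exactly one of these $\binom br$ schedules pays $2M$, and the others pay nothing. Hence $\mathrm{OPT}\le2Mn/\binom br$. Letting $n\to\infty$, we obtain
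$$\rho_r(\mathrm{PAV})\ \ge\ \frac{k}{8M}\binom br\ \ge\ \frac{k}{8M}\Bigl(\frac{m}{6Mr}\Bigr)^r .\qquad∎$$

For $r=1$, the assumption on $k$ can be dropped, because the bound $m-k$ from Corollary 4.4 covers all $k<k_1$. Here $M=1$, and we obtain the following.

**Corollary 6.2.** *Uniformly over all $k\ge1$ and $m\ge48k$, we have $\rho_1(\mathrm{PAV})=\Theta(km)$.*

## 7 Conclusion

For fixed committee size, we have determined the order of the optimal deterministic competitive ratio for every Thiele rule under unit and unrestricted drift, and for every greedy Thiele rule under any drift. When one approval changes per stage, the ratio for PAV is at most $km$, while the ratios for CCAV and Greedy-PAV can be exponential in $k$.

Three questions remain open. First, Theorem 6.1 needs $k$ to be large in terms of $r$, and we do not know the exponent for PAV in the intermediate range. Second, Lemma 3.3 uses exponentially many voters, so it would be interesting to bound the ratio for PAV in terms of the size of the electorate. Third, our lower bounds concern deterministic policies. If the phase policy draws each new committee uniformly from $\mathcal W$, the standard analysis [2] gives an expected ratio of $O\bigl(k\log\binom mk\bigr)$ for every rule, on sequences fixed in advance. Whether PAV and Greedy-PAV differ in order of magnitude for randomized policies is unknown to us.

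## References

[1] N. Bansal, M. Eliáš, G. Koumoutsos, and J. Nederlof. Competitive algorithms for generalized $k$-server in uniform metrics. *SODA*, 2018.

[2] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[3] R. Bredereck, T. Fluschnik, and A. Kaczmarczyk. When votes change and committees should (not). *IJCAI*, 2022.

[4] N. Buchbinder, J. Naor, and D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605, 2025.

[5] C. Dong and J. Peters. Maintaining proportional committees with dynamic candidate sets. *ICML*, 2025.

[6] P. Faliszewski, G. Gawron, and B. Kusek. Robustness of approval-based multiwinner voting rules. arXiv:2601.19706, 2026.

[7] A. Fiat, D. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM Journal on Computing*, 28(2), 1998.

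[8] A. Gupta, K. Talwar, and U. Wieder. Changing bases: Multistage optimization for matroids and matchings. *ICALP*, 2014.

[9] Ł. Janeczko and P. Faliszewski. Ties in multiwinner approval voting. *IJCAI*, 2023.

[10] G. Kehne, U. Schmidt-Kraepelin, and K. Sornat. Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.

[11] M. Manasse, L. McGeoch, and D. Sleator. Competitive algorithms for server problems. *Journal of Algorithms*, 11(2), 1990.

[12] D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

[13] V. Zech, N. Boehmer, E. Elkind, and N. Teh. Multiwinner temporal voting with aversion to change. *ECAI*, 2024. arXiv:2408.11017.
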